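# THE VOLUME COST OF ROBUST SYMBOLIC COMPUTATION IN REVERSIBLE NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much state space does a neural module need if it must merge symbolic states but may not compress volume? We answer this question for finite transition families under full-ball disturbances, in every dimension $d\ge2$ and for every prescribed limit on compression. One nonlinear recurrence gives the infimal volume of each reachable set. A single family of invertible ReLU networks approaches these values simultaneously at all states and all times through a given horizon $T$. For volume-preserving modules, the required volume has order $T^{d+k-1}$ if $\lambda=1$ and order $T^{k-1}\lambda^T$ if $\lambda>1$, where $\lambda$ and $k$ are spectral invariants of the transition table. Correct execution at every horizon in bounded space is possible exactly when modules may compress volume by a factor greater than $\lambda$. Three coupling layers of linear size then suffice. When the permitted factor is less than $\lambda$, the worst-case probability of pathwise correctness decays exponentially even under random disturbances.

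## 1 INTRODUCTION

Neural realizations of finite automata must keep perturbed representations of different states apart (Omlin & Giles, 1996; Maass & Orponen, 1996). Anonymous (2027) proves an exact $\ell_\infty$ capacity bound from inner reachability and realizes every transition table with at most that many states. The realizing modules translate a ball around each code. When two states have the same successor, two balls are placed on top of one another. Volume is therefore lost, although the Jacobian is the identity inside each ball. Invertible architectures cannot do this (Dinh et al., 2015; Gomez et al., 2017). We ask what replaces the capacity law when this overlap is counted as compression.

The link between logical merging and phase-space compression is due to Landauer (1961). Ambainis et al. (2002) use the recoverability of earlier inputs to prove exponential size bounds for quantum automata on a particular language. MacKay et al. (2018) argue similarly that a recurrent network without forgetting must store its whole input on a repeat task, and they study limits on forgetting empirically. Other obstructions concern noisy reversible circuits (Aharonov et al., 1996), measure-preserving simulation of universal machines (Cotler & Rezchikov, 2024), and affine state trackers (Chung et al., 2026). Ouldridge & Wolpert (2023) compute entropy production for automata with discrete physical states. To our knowledge, earlier work neither determines the space needed for a general table under disturbances nor gives a matching continuous realization.

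Theorem 1 determines the infimal reachable volumes exactly. Its lower bound uses the Brunn–Minkowski inequality. The main step is the converse: for nested convex certificates, volume is the only obstruction to an invertible ReLU realization (Theorem 2). We deduce an exact capacity condition that contains the earlier one as its permutation case, and we classify growth with the horizon. The converse builds on Moser (1965) and on approximation by shears (Andersén, 1990; Zhu et al., 2022). The growth analysis builds on maxima of nonnegative matrices, studied in dynamic programming (Sladký, 1980; Zijm, 1984) and entropy games (Asarin et al., 2016). All proofs are in the appendix.

## 2 FORMAL SETTING

### 2.1 Transition Families and Neural Execution

Let $S$ be a set of $N\ge2$ states and $\mathcal R$ a finite family of maps $r:S\to S$. We assume that every state lies in the image of some map, so all states occur at every horizon. This holds, for example, when $\mathcal R$ contains the identity. A trace is a sequence $s_t=r_t(s_{t-1})$ with arbitrary initial state.

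Fix $d\ge2$ and $\sigma>0$, and write $\mathbb B(x,a)$ for the closed $\ell_\infty$ ball in $\mathbb R^d$. A realization consists of an encoder $\eta:S\to\mathbb R^d$, a decoder $\delta:\mathbb R^d\to S$, and continuous modules $F_r:\mathbb R^d\to\mathbb R^d$. None of these depends on time. An admissible trajectory satisfies $f_0=\eta(s_0)$ and $f_t\in\mathbb B(F_{r_t}(f_{t-1}),\sigma)$. The aggregated reachable sets of Anonymous (2027) are then

$$U_0(s)=\{\eta(s)\},\qquad U_{t+1}(s)=\bigcup_{r\in\mathcal R}\ \bigcup_{p\in r^{-1}(s)}\big(F_r(U_t(p))+\mathbb B(0,\sigma)\big).$$

They are nonempty and compact. The realization is *correct through $T$* if $U_t(s)\subseteq\delta^{-1}(s)$ for all $s$ and all $t\le T$. It *fits in* a set if that set contains all these $U_t(s)$. Throughout, $T\ge1$.

### 2.2 Volume Coefficients and Reversible Modules

Write $|E|$ for Lebesgue measure and $\operatorname{vr}(E)=|E|^{1/d}/2$ for the volume radius, so that $\operatorname{vr}(\mathbb B(x,a))=a$.

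**Definition 1** (Volume coefficient)**.** *Fix $\mu>0$. A $\mu$-realization is a realization with $|F_r(E)|\ge\mu^d|E|$ for every $r$ and every compact $E$.*

An injective ReLU module satisfies this condition when $|\det DF_r|\ge\mu^d$ on every full-dimensional activation region. It may contract individual directions arbitrarily. The definition does not require injectivity or exactness on canonical inputs.

**Definition 2** (Shear realization)**.** *A ReLU shear is a map $x\mapsto x+v\,\phi(\langle w,x\rangle)$, where $\langle v,w\rangle=0$ and $\phi$ is continuous and piecewise linear with finitely many pieces. In a shear realization, each module is a linear map of determinant $\mu^d$ followed by finitely many ReLU shears.*

A shear is an additive coupling layer in suitable linear coordinates. It preserves volume and is inverted by changing the sign of $v$. The modules in Definition 2 are thus invertible finite ReLU networks that multiply every volume by exactly $\mu^d$. All our lower bounds hold for $\mu$-realizations, and all our constructions are shear realizations.

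**Running Example: A Writable Register.** Let $\mathcal R$ consist of the $N$ constant maps. A write sends all $N$ reachable sets into one decoder cell. If it preserves volume, that cell must accommodate their combined volume together with the next disturbance.

## 3 EXACT FINITE-HORIZON VOLUME

For nonnegative vectors $x\in\mathbb R^S$, with powers and inequalities taken coordinatewise, define

$$(\Phi x)(s)=\max_{r\in\mathcal R}\sum_{p\in r^{-1}(s)}x(p),\qquad \Psi x=\mu\,\big(\Phi(x^d)\big)^{1/d}.$$

Both operators are monotone, positively homogeneous, and subadditive. Set

$$a_0=0,\qquad a_{t+1}=\sigma\mathbf 1+\Psi a_t. \tag{1}$$

By monotonicity, $a_t$ is nondecreasing in $t$.

**Theorem 1** (Exact volume law)**.**

*(i) Every $\mu$-realization correct through $T$ satisfies $\operatorname{vr}(U_t(s))\ge a_t(s)$ for all $s$ and all $t\le T$.*

*(ii) Let $\varepsilon>0$, and let $\eta$ be any encoder with $\|\eta(s)-\eta(s')\|_\infty>a_T(s)+a_T(s')$ for $s\ne s'$. There is a shear realization with this encoder, correct through $T$, such that*

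$$U_t(s)\subseteq\mathbb B\big(\eta(s),(1+\varepsilon)a_t(s)\big)\qquad\text{for all }s\text{ and all }t\le T.$$

For permutations, (1) becomes $a_{t+1}=\mu a_t+\sigma\mathbf 1$. This is the zero-error inner-radius recurrence of Anonymous (2027), with a volume coefficient in place of local openness. In general, the sum in $\Phi$ combines different histories, which a bound along one trace cannot do.

Part (ii) requires one continuous injective map to pack several separated cubes into a cube of almost the same total volume. It must do so at all $T$ nested scales, although the proportions of the source cubes may change between scales. The next result provides such maps.

**Theorem 2** (Realization of convex certificates)**.** *For each $s$, let $P_0(s)\subseteq\dots\subseteq P_T(s)$ be nonempty compact convex sets, with the sets $P_T(s)$ pairwise disjoint. Let $W_t(s)$ be the interior of $\{y:\mathbb B(y,\sigma)\subseteq P_t(s)\}$. Suppose that*

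$$\mu^d\sum_{p\in r^{-1}(s)}|P_{t-1}(p)|<|W_t(s)|\qquad\text{for all }r,\ s,\text{ and }1\le t\le T. \tag{2}$$

*Then there are modules as in Definition 2 such that*

$$F_r(P_{t-1}(p))+\mathbb B(0,\sigma)\subseteq P_t(r(p))\qquad\text{for all }r,\ p,\text{ and }1\le t\le T. \tag{3}$$

*Conversely, if the modules of a $\mu$-realization satisfy (3), then (2) holds with weak inequality.*

The polytope certificate of Anonymous (2027) tests given modules against given sets. Theorem 2 decides, apart from equality cases, whether suitable modules exist for such convex sets.

## 4 CAPACITY FROM VOLUME

Let $B_T$ be the infimum of all $B$ for which some $\mu$-realization is correct through $T$ and fits in $[-B,B]^d$. We confine all reachable states, since a volume-preserving module can stretch a reachable set far from its code. Write $\|\cdot\|_d$ for the $\ell_d$ norm on $\mathbb R^S$.

**Corollary 1** (Reversible horizon capacity)**.**

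*(i) For every family, $\|a_T\|_d\le B_T\le2\|a_T\|_d$.*

*(ii) Suppose that $N=n^d$ for an integer $n$, and that $\max_r|r^{-1}(s)|=m$ for every $s$. A $\mu$-realization correct through $T$ and fitting in $[-B,B]^d$ exists if and only if*

$$B>n\sigma\sum_{j=0}^{T-1}\big(\mu m^{1/d}\big)^j.$$

*(iii) For $\mu=1$, such a realization exists for every family on $n^d$ states if and only if $B>\sigma(n+n^2+\dots+n^T)$.*

The construction of Anonymous (2027) accommodates $n^d$ codes in $[-B',B']^d$ exactly when $B'>(n-1)T\sigma$. Its reachable sets extend a further $T\sigma$, so in our notation its condition is $B>nT\sigma$. This is part (ii) with $\mu=m=1$. Volume preservation therefore costs nothing for permutation families. For arbitrary tables, it replaces $nT$ by $n+n^2+\dots+n^T$, and the register is the worst case.

## 5 GROWTH WITH THE HORIZON

A *selection* $\omega$ assigns a map $\omega_s\in\mathcal R$ to each state $s$. Its graph has an edge $p\to s$ when $\omega_s(p)=s$. Let $M_\omega(s,p)$ equal $1$ on these edges and $0$ elsewhere. Then $\Phi x=\max_\omega M_\omega x$, and for each $x$ one selection attains the maximum in all coordinates.

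**Definition 3** (Merging rate and depth)**.** *The merging rate $\lambda$ is the largest spectral radius of a matrix $M_\omega$. A strongly connected component of a selection graph is dominant if its diagonal block has spectral radius $\lambda$. The merging depth $k$ is the largest number of dominant components met by one directed path in one selection graph.*

**Proposition 1** (Properties of the merging rate)**.**

*(i) $1\le\lambda\le|\mathcal R|$.*

*(ii) One has $\lambda>1$ if and only if some $r$ sends two distinct states to a state from which both are reachable. In that case $\lambda\ge2^{1/N}$.*

*(iii) For $z>0$, one has $z\lambda<1$ if and only if the system $u\ge\mathbf 1+z\Phi u$, $u\ge0$, is feasible.*

The system in (iii) consists of $N|\mathcal R|$ linear inequalities and nonnegativity constraints. Hence $\lambda$ can be approximated in polynomial time.

Put $\gamma=\mu\lambda^{1/d}$. Constants in asymptotic notation may depend on the family, $d$, and $\mu$, but not on $T$, $B$, or $\sigma$.

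**Theorem 3** (Sharp growth and compression threshold)**.** *As $T\to\infty$,*

$$\left(\frac{B_T}{\sigma}\right)^d=\begin{cases}\Theta(1),&\gamma<1,\\ \Theta(T^{d+k-1}),&\gamma=1,\\ \Theta(T^{k-1}\gamma^{dT}),&\gamma>1.\end{cases}$$

*If $\gamma>1$, then moreover $B_T/\|a_T\|_d\to1$. A single $\mu$-realization that is correct at every horizon and fits in a bounded set exists if and only if $\mu^d\lambda<1$.*

A module of constant determinant $\mu^d$ discards $-d\log_2\mu$ bits per step. The threshold for unbounded horizons is thus $\log_2\lambda$ bits, independently of $d$ and $\sigma$. For $\mu=1$ and $B/\sigma\to\infty$, inverting the estimates gives the longest horizon attainable in $[-B,B]^d$:

$$T_{\max}=\begin{cases}\Theta\big((B/\sigma)^{d/(d+k-1)}\big),&\lambda=1,\\[4pt] \dfrac{d\log(B/\sigma)-(k-1)\log\log(B/\sigma)}{\log\lambda}+O(1),&\lambda>1.\end{cases}$$

## 6 SMALL NETWORKS AND RANDOM DISTURBANCES

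Theorem 1 does not bound network size. Small explicit networks already attain the threshold and the exponential rate.

**Proposition 2** (Three-shear realization)**.** *For every $T$, there is a shear realization correct through $T$ in which each module uses three shears, whose profiles contain $6(N-1)$ ReLU units in total. It fits in a union of boxes of total volume $O(\|a_T\|_d^d)$ if $\gamma\le1$, and $O(T\|a_T\|_d^d)$ if $\gamma>1$. If $\gamma<1$, one such realization and one set of boxes serve all horizons.*

The exponential obstruction does not rely on adversarial disturbances.

**Proposition 3** (Strong converse for random disturbances)**.** *Consider a $\mu$-realization with a Borel decoder and updates $f_t=F_{r_t}(f_{t-1})+\xi_t$. Suppose that the $\xi_t$ are independent, that their laws do not depend on the trace, and that $\xi_1$ has density at most $\kappa$. Suppose also that, along every trace of length $T$, with probability at least $q$ all states decode correctly and $f_T\in[-B,B]^d$. Then*

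$$q\le\frac{\kappa(2B)^d}{\mu^{d(T-1)}\|\Phi^{T-1}\mathbf 1\|_1}=O\big(\kappa B^dT^{1-k}\gamma^{-dT}\big).$$

## 7 ANALYTIC EXAMPLES

If $\Phi h=ch$ for a positive vector $h$, then $M_\omega h\le ch$ for every selection, with equality for one. Hence $\lambda=c$. All powers satisfy $\|M_\omega^t\|=O(c^t)$, so $k=1$. Taking $h=\mathbf 1$ gives three rows of Table 1. For the running maximum, Proposition 1(ii) gives $\lambda=1$, and the selection $\omega_i=\max(\cdot,i)$ has a path through $N$ self-loops.

**Table 1:** Least box volume for volume-preserving modules ($\mu=1$).

| Family | $\lambda$ | $k$ | Order of $(B_T/\sigma)^d$ |
|---|---|---|---|
| Permutations, including cyclic counters | $1$ | $1$ | $T^d$ |
| Running maximum of $N$ values | $1$ | $N$ | $T^{d+N-1}$ |
| Binary shift register | $2$ | $1$ | $2^T$ |
| Writable register | $N$ | $1$ | $N^T$ |

**Arithmetic modulo 16.** Anonymous (2027) trains four-dimensional modules for increment, decrement, and doubling modulo $16$. Let $c\approx1.6956$ be the real root of $c^3=c^2+2$. Define $h(16-s)=h(s)$ and

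$$(h(0),\dots,h(8))=(c^3,\ c^2,\ c^2,\ c,\ c^2,\ c,\ 2,\ 2,\ 2c).$$

Substitution gives $\Phi h=ch$. Doubling attains the maximum at even states, and a neighboring residue attains it at odd states. Thus $\lambda=c$. In dimension four, bounded execution at every horizon is possible exactly when $\mu<c^{-1/4}\approx0.876$. Doubling is two-to-one, yet the threshold is only about $0.762$ bits per step.

## 8 DISCUSSION, LIMITATIONS, AND CONCLUSION

The results concern serial execution, pathwise correctness, and $d\ge2$. They do not cover modules with several neural inputs, and they make no claim about training. The networks in Theorem 1 have no size or Lipschitz bound. Those in Proposition 2 are small, but their boxes may be elongated. When $\gamma\le1$, a factor of two remains between our general bounds on $B_T$, although the infimal reachable volumes are exact. Full-dimensional disturbances are essential, as Remark 1 in Appendix A.9 shows.

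Once compression is limited, robust capacity depends on the transition table as well as the number of states. Recurrence (1) gives this dependence at each finite horizon, and the merging rate and depth determine its growth.

## APPENDIX

### A.1 Standard results

We use three published results.

**Brunn–Minkowski inequality.** For nonempty compact $E,E'\subset\mathbb R^d$, one has $\operatorname{vr}(E+E')\ge\operatorname{vr}(E)+\operatorname{vr}(E')$.

**Moser's theorem, compactly supported form** (Moser, 1965)**.** Call a smooth diffeomorphism of $\mathbb R^d$ *supported in* an open set $V$ if it is the identity outside a compact subset of $V$. Such a map sends every superset of $V$ onto itself. Let $V$ be connected, and let $\rho_0,\rho_1$ be smooth positive functions on $V$ whose difference has compact support in $V$ and integral zero. Then some diffeomorphism supported in $V$ pushes $\rho_0\,dx$ forward to $\rho_1\,dx$.

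**Growth of matrix powers** (Rothblum, 1975; Friedland & Schneider, 1980)**.** Let $M$ be a nonnegative matrix of spectral radius $\varrho>0$. Let $\ell$ be the largest number of strongly connected components of spectral radius $\varrho$ met by a directed path. Then $\|M^j\|=\Theta((j+1)^{\ell-1}\varrho^j)$.

### A.2 Volume-preserving transport

We first record two elementary facts.

**(a)** If $V$ is open and connected, $K\subset V$ is compact, and $\mathbb R^d\setminus K$ is connected, then $V\setminus K$ is connected. Indeed, the Mayer–Vietoris sequence of $\mathbb R^d=V\cup(\mathbb R^d\setminus K)$ gives $\widetilde H_0(V\setminus K)=0$. Since $d\ge2$, a compact convex set has connected complement. By induction, so does a finite disjoint union of such sets, and hence so does its image under a diffeomorphism of $\mathbb R^d$.

**(b)** If $V$ is open and convex, $K\subset V$ is compact, and $y\in V$, then a diffeomorphism supported in $V$ moves $K$ into any prescribed neighborhood of $y$. Use the flow of $\chi(x)(y-x)$, where $\chi\in C_c^\infty(V)$ equals $1$ on the convex hull of $K\cup\{y\}$.

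**Lemma 1** (Transport)**.** *Let $V$ be open and connected, and let $K\subset V$ be compact with connected complement in $\mathbb R^d$. Let $W_1,\dots,W_m\subseteq V$ be disjoint bounded connected open sets. Suppose that a diffeomorphism $g$ supported in $V$ maps $K$ into $\bigcup_iW_i$, and that $K_i=K\cap g^{-1}(W_i)$ satisfies $|K_i|<|W_i|$ for every $i$. Then some volume-preserving diffeomorphism $\varphi$ supported in $V$ satisfies $\varphi(K_i)\subset W_i$ for every $i$.*

*Proof.* Put $J=\det Dg>0$ and $V_i=g^{-1}(W_i)$. The $V_i$ are disjoint open sets covering $K$, so each $K_i$ is compact. Moreover, $\int_{V_i}J=|W_i|>|K_i|$.

Choose $\chi_i\in C_c^\infty(V_i;[0,1])$ equal to $1$ near $K_i$, with $\int\chi_i<|W_i|$. Then choose $\chi_i'\in C_c^\infty(V_i;[0,1])$ equal to $1$ near the support of $\chi_i$, with $\int\chi_i'J>\int\chi_i$. Define

$$c_i=\frac{\int\chi_i'J-\int\chi_i}{\int(\chi_i'-\chi_i)}>0,\qquad \rho=\chi_i+c_i(\chi_i'-\chi_i)+(1-\chi_i')J\quad\text{on }V_i,$$

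and set $\rho=J$ elsewhere. The function $\rho$ is smooth and positive, and it equals $1$ near $K$. On each $V_i$, the difference $\rho-J$ has compact support and integral zero.

Because $g$ is supported in $V$, the function $J-1$ has compact support in $V$ and integral zero. Consequently $\rho-1$ has integral zero and compact support in $V\setminus K$, which is connected by (a). Moser's theorem gives $\psi_1$, supported in $V\setminus K$, that pushes $dx$ to $\rho\,dx$. Applying the theorem on each $V_i$ gives $\psi_2$, which preserves each $V_i$ and pushes $\rho\,dx$ to $J\,dx$. Finally, $g$ pushes $J\,dx$ to $dx$.

Thus $\varphi=g\circ\psi_2\circ\psi_1$ preserves volume. Since $\psi_1$ fixes $K$, we have $\varphi(K_i)\subset g(V_i)=W_i$. □

### A.3 Approximation by ReLU shears

Robust correctness needs uniform approximation, since an exceptional set of small measure may contain reachable states. We give a proof by the familiar rescaling and splitting method (compare Andersén, 1990; Zhu et al., 2022).

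**Lemma 2** (Uniform approximation)**.** *Let $\varphi$ be a compactly supported volume-preserving diffeomorphism of $\mathbb R^d$, and let $E$ be compact. Then $\varphi$ is a uniform limit on $E$ of finite compositions of ReLU shears.*

*Proof.* Translations are shears with $w=0$. After conjugating by one, we may assume that $\varphi$ is the identity near the origin. Set $\varphi_\tau(x)=\varphi(\tau x)/\tau$, and choose $\tau_0\in(0,1)$ so small that $\varphi_{\tau_0}$ is the identity on $E$.

For $\tau\in[\tau_0,1]$, the field $X_\tau=(\partial_\tau\varphi_\tau)\circ\varphi_\tau^{-1}$ is smooth and vanishes outside a fixed ball. It is divergence free because $\det D\varphi_\tau=1$. Its flow from time $\tau_0$ to time $1$ agrees with $\varphi$ on $E$.

Extend $X_\tau$ periodically from a cube containing $E$ and that ball in its interior. This does not change trajectories starting in $E$. The Fourier series of the extension converges uniformly in $(\tau,x)$. Its terms have the form $v(\tau)\cos\langle w,x\rangle$ or $v(\tau)\sin\langle w,x\rangle$, and zero divergence gives $\langle v(\tau),w\rangle=0$. By Grönwall's inequality, the flow of a sufficiently long partial sum $Y_\tau=\sum_{j=1}^mY_\tau^{(j)}$ approximates the flow of $X_\tau$ uniformly.

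Each map $x\mapsto x+hY_\tau^{(j)}(x)$ is a shear with a trigonometric profile. The composition of these $m$ maps is $x+hY_\tau(x)+O(h^2)$, uniformly in $(\tau,x)$. Since $Y_\tau$ is smooth and globally Lipschitz, iterating this one-step scheme converges uniformly to its flow as $h\to0$.

Fix a sufficiently fine scheme. It has finitely many Lipschitz factors, each evaluated on a bounded set. Replacing their profiles by sufficiently accurate piecewise linear interpolants completes the proof. □

### A.4 Realization of convex certificates

*Proof of Theorem 2.* Fix $r$, and put

$$K_t(s)=\bigcup_{p\in r^{-1}(s)}\mu P_{t-1}(p),\qquad 1\le t\le T.$$

These sets increase with $t$ and are finite disjoint unions of compact convex sets. Condition (2) says that $|K_t(s)|<|W_t(s)|$. In particular, the bounded open convex sets $W_t(s)$ are nonempty. They increase with $t$ and are disjoint for different states.

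By downward induction on $t$, we construct a compactly supported volume-preserving diffeomorphism $\varphi_t$ with

$$\varphi_t(K_j(s))\subset W_j(s)\qquad\text{for all }s\text{ and }t\le j\le T. \tag{4}$$

*The outermost level.* Choose pairwise disjoint open convex neighborhoods of the sets $\mu P_{T-1}(p)$, and a point $x_p$ in each. Choose $y_p\in W_T(r(p))$ so that all $2N$ points are distinct. Since $d\ge2$, moving the points one at a time along paths that avoid the others gives a compactly supported diffeomorphism $g_1$ with $g_1(x_p)=y_p$.

Apply (b) in each chosen neighborhood. This gives a compactly supported diffeomorphism $g_0$ that moves $\mu P_{T-1}(p)$ into $g_1^{-1}(W_T(r(p)))$ for every $p$. Lemma 1, with $V=\mathbb R^d$, $K=\bigcup_sK_T(s)$, targets $W_T(s)$, and $g=g_1\circ g_0$, now gives $\varphi_T$.

*The inner levels.* Suppose that $\varphi_{t+1}$ has been constructed. For each $s$, the compact set $K=\varphi_{t+1}(K_t(s))$ lies in $W_{t+1}(s)$, has connected complement by (a), and has volume less than $|W_t(s)|$. By (b) and Lemma 1, a volume-preserving diffeomorphism supported in $W_{t+1}(s)$ moves $K$ into $W_t(s)$.

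These diffeomorphisms have disjoint supports. Their composition $\psi$ preserves every $W_j(s)$ with $j\ge t+1$. Hence $\varphi_t=\psi\circ\varphi_{t+1}$ satisfies (4).

*The network.* For $t=1$, condition (4) consists of finitely many inclusions of compact sets in open sets. By Lemma 2, they remain true when $\varphi_1$ is replaced by a suitable composition $G_r$ of ReLU shears. The module $F_r(x)=G_r(\mu x)$ then satisfies (3).

*The converse.* Inclusion (3) maps the disjoint union $\bigcup_{p\in r^{-1}(s)}P_{t-1}(p)$ into the convex set $\{y:\mathbb B(y,\sigma)\subseteq P_t(s)\}$. That set has volume $|W_t(s)|$, so Definition 1 gives the weak inequality. □

### A.5 Exact volume law

*Proof of Theorem 1.* (i) The case $t=0$ is immediate. Suppose that the claim holds at time $t<T$. Fix $s$, and choose $r$ attaining the maximum in $(\Psi a_t)(s)$. Since $s$ has a predecessor, we may take $r^{-1}(s)\ne\varnothing$.

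Correctness makes the sets $U_t(p)$ pairwise disjoint. Thus $E=\bigcup_{p\in r^{-1}(s)}U_t(p)$ satisfies $\mu\operatorname{vr}(E)\ge(\Psi a_t)(s)$. Since $U_{t+1}(s)\supseteq F_r(E)+\mathbb B(0,\sigma)$, the Brunn–Minkowski inequality gives

$$\operatorname{vr}(U_{t+1}(s))\ge\mu\operatorname{vr}(E)+\sigma\ge a_{t+1}(s).$$

(ii) Set $P_t(s)=\mathbb B(\eta(s),(1+\varepsilon)a_t(s))$. Decrease $\varepsilon$, if necessary, so that the sets $P_T(s)$ are disjoint. For $t\ge1$,

$$\operatorname{vr}(W_t(s))=(1+\varepsilon)a_t(s)-\sigma>(1+\varepsilon)(a_t(s)-\sigma)=\Psi\big((1+\varepsilon)a_{t-1}\big)(s).$$

This is (2). Take the modules from Theorem 2, and let $\delta$ equal $s$ on $P_T(s)$ and a fixed state elsewhere. Induction using (3) gives $U_t(s)\subseteq P_t(s)\subseteq\delta^{-1}(s)$. □

### A.6 Reversible horizon capacity

*Proof of Corollary 1.* (i) The sets $U_T(s)$ are disjoint. Summing their volumes gives $B_T\ge\|a_T\|_d$.

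For the upper bound, put $B=2\|a_T\|_d$. Choose $b(s)\in\{2^{-j}B:j\ge0\}$ with $a_T(s)<b(s)\le2a_T(s)$. Then $\sum_sb(s)^d\le B^d$. Place cubes of these radii as dyadic subcubes of $[-B,B]^d$, in decreasing order of size. At each stage the occupied region is a union of dyadic cubes of the current size, and the volume inequality leaves at least one such cube free. Use the centers as codes and apply Theorem 1(ii) with small $\varepsilon$.

(ii) Here $a_T=a\mathbf 1$, where $a=\sigma\sum_{j<T}(\mu m^{1/d})^j$. The sets $U_T(s)$ are $N\ge2$ disjoint nonempty compact sets, so they cannot cover the connected box. They therefore omit a relatively open set of positive volume. This gives $Na^d<B^d$, or $B>na$.

Conversely, if $B>na$, divide the box into $n^d$ equal cubes. Use their centers in Theorem 1(ii), again with small $\varepsilon$.

(iii) Necessity follows from (ii) for the register, where $m=n^d$. For every family, $\Psi x\le n\|x\|_\infty\mathbf 1$, so $a_T\le\sigma\sum_{j<T}n^j\mathbf 1$. The same grid proves sufficiency. □

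### A.7 Properties of the merging rate

Results of the following kind are classical in dynamic programming (Sladký, 1980; Zijm, 1984). We prove the forms needed here.

**Lemma 3** (Resolvent vector)**.** *If $0<z<1/\lambda$, there is $u_z\ge\mathbf 1$ with $u_z=\mathbf 1+z\Phi u_z$ and $\|u_z\|=O((1-z\lambda)^{-k})$, uniformly in $z$.*

*Proof.* Put $u^\omega=\sum_{j\ge0}z^jM_\omega^j\mathbf 1$, and choose $\omega$ to maximize its coordinate sum. Choose $\omega'$ with $M_{\omega'}u^\omega=\Phi u^\omega$. Then $e=\mathbf 1+z\Phi u^\omega-u^\omega$ is nonnegative, and

$$u^{\omega'}-u^\omega=(I-zM_{\omega'})^{-1}e\ge e.$$

Maximality forces $e=0$, so we take $u_z=u^\omega$. Every selection satisfies $\|M_\omega^j\|=O((j+1)^{k-1}\lambda^j)$. Summation gives the norm bound. □

**Lemma 4** (Iterates)**.** *One has $\|\Phi^t\mathbf 1\|=\Theta((t+1)^{k-1}\lambda^t)$.*

*Proof.* The lower bound follows from $\Phi^t\mathbf 1\ge M_\omega^t\mathbf 1$ for a selection attaining $k$.

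For the upper bound, let $S_1$ consist of the states reachable by a possibly empty trace from a dominant component of some selection. Put $S_0=S\setminus S_1$. Every predecessor of a state in $S_0$ belongs to $S_0$.

Let $1/2\le z\lambda<1$. Let $h\le\mathbf 1$ be a Perron vector of a dominant component of a selection $\omega$, extended by zero. Iterating $u_z\ge\mathbf 1+zM_\omega u_z$ gives $u_z\ge h/(1-z\lambda)$. Also $u_z(r(p))\ge zu_z(p)$ for all $r$ and $p$. Hence $u_z\ge c(1-z\lambda)^{-1}\mathbf 1_{S_1}$, with $c>0$ independent of $z$. Since $\Phi u_z\le u_z/z$, the choice $z\lambda=1-1/(t+2)$ gives

$$\|\Phi^t\mathbf 1_{S_1}\|_\infty\le c^{-1}(1-z\lambda)z^{-t}\|u_z\|_\infty=O((t+1)^{k-1}\lambda^t). \tag{5}$$

Let $y_j$ agree with $\Phi^j\mathbf 1$ on $S_0$ and vanish on $S_1$. These vectors evolve under the restriction of $\Phi$ to $S_0$, whose matrices all have spectral radius below some $\lambda_0<\lambda$. The existence argument of Lemma 3, applied to this restriction with $z=1/\lambda_0$, gives $\|y_j\|_\infty=O(\lambda_0^j)$.

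We have $\Phi y_j\le y_{j+1}+N\|y_j\|_\infty\mathbf 1_{S_1}$. Subadditivity therefore yields

$$\Phi^t\mathbf 1\le\Phi^t\mathbf 1_{S_1}+y_t+N\sum_{j<t}\|y_j\|_\infty\,\Phi^{t-1-j}\mathbf 1_{S_1}.$$

Estimate (5) and $\lambda_0<\lambda$ complete the proof. □

*Proof of Proposition 1.* (i) The graph of a constant selection contains a cycle, so $\lambda\ge1$. Each state has at most $|\mathcal R|$ successors, so every column sum of every $M_\omega$ is at most $|\mathcal R|$.

(ii) Suppose that no such merge exists. In each strongly connected component of each selection graph, every vertex then has at most one incoming edge from that component. All diagonal blocks have row sums at most $1$, so $\lambda=1$.

Conversely, suppose that $r(p)=r(p')=s$, where $p\ne p'$ are both reachable from $s$. Select $r$ at $s$. At every other state reachable from $s$, select the last map of a shortest trace from $s$ to that state. Complete the selection arbitrarily. Its graph has two distinct first-return cycles at $s$, each of length at most $N$. Concatenation gives $2^j$ distinct closed walks of length at most $jN$. Thus $\lambda\ge2^{1/N}$.

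(iii) Lemma 3 gives feasibility when $z\lambda<1$. Conversely, a feasible $u$ is positive and satisfies $zM_\omega u<u$ in every coordinate. Hence every $zM_\omega$ has spectral radius below $1$. □

### A.8 Sharp growth and compression threshold

*Proof of Theorem 3.* *Orders of growth.* By Corollary 1, it suffices to estimate $a_T$. Monotonicity and subadditivity give

$$\sigma\Psi^{T-1}\mathbf 1\le a_T\le\sigma\sum_{j<T}\Psi^j\mathbf 1.$$

Since $\Psi^j\mathbf 1=\mu^j(\Phi^j\mathbf 1)^{1/d}$, Lemma 4 gives $\|\Psi^j\mathbf 1\|=\Theta((j+1)^{(k-1)/d}\gamma^j)$. This proves the upper bound in all three cases and the lower bound when $\gamma>1$. When $\gamma<1$, use $a_T\ge\sigma\mathbf 1$.

Suppose that $\gamma=1$. Choose a selection $\omega$ and a path in its graph meeting $k$ dominant components. Let $h\le\mathbf 1$ be a Perron vector of the first of these, extended by zero. Then $\Psi(h^{1/d})\ge h^{1/d}$, so induction gives $a_t\ge t\sigma h^{1/d}$.

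Let $S'$ be the set reachable from that component in the selection graph. Along each edge $p\to s$, we have $a_{t+1}(s)\ge\mu a_t(p)$. Hence $a_t\ge ct\sigma\mathbf 1_{S'}$ for some $c>0$ and all large $t$. For $j=\lfloor T/2\rfloor$, it follows that

$$a_T\ge\Psi^ja_{T-j}\ge c(T-j)\sigma\mu^j\big(M_\omega^j\mathbf 1_{S'}\big)^{1/d}.$$

The subgraph on $S'$ still has a path through all $k$ components, so $\|M_\omega^j\mathbf 1_{S'}\|=\Omega(j^{k-1}\lambda^j)$. Therefore $\|a_T\|_d=\Omega(\sigma T^{1+(k-1)/d})$.

*The leading constant when $\gamma>1$.* Fix $\varepsilon\in(0,1)$, and put

$$A=\|a_T\|_d,\qquad b=(1+\varepsilon)a_T+\varepsilon A\mathbf 1,\qquad B=(1+\varepsilon)\|b\|_d.$$

Then $\varepsilon A\le b(s)\le3A$ and $A\le B\le(1+\varepsilon)(1+\varepsilon+\varepsilon N^{1/d})A$.

Since $\sum_sb(s)^d<B^d$, the box $[-B,B]^d$ contains disjoint closed slabs $Z(s)=I_s\times[-B,B]^{d-1}$ of volume radius $b(s)$. The half-length of $I_s$ is $b(s)^d/B^{d-1}$. Each slab therefore contains a concentric cube of radius $cA$, where $c\in(0,1]$ is independent of $T$.

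For $0\le y\le b(s)$, let $Z(s,y)$ be the intersection of $Z(s)$ with a concentric cube, chosen so that the intersection has volume radius $y$. These boxes increase with $y$. Take $T$ large enough that $cA>\sigma$. If $y\le cA$, then $Z(s,y)$ is a cube, and moving its faces inward by $\sigma$ reduces its volume radius by at most $\sigma$. Otherwise all its half-sides are at least $cA$, and the reduction is at most $y\sigma/(cA)\le3\sigma/c$.

By the growth estimate already proved, there is a fixed $L$ such that $2\|a_{T-L}\|_\infty\le cA$ for all large $T$. Define

$$a_0'=0,\qquad a_t'=\sigma_t\mathbf 1+\Psi a_{t-1}',\qquad \sigma_t=\begin{cases}(1+\varepsilon)\sigma,&t\le T-L,\\ 4\sigma/c,&t>T-L.\end{cases}$$

This sequence is nondecreasing. For $t\le T-L$, we have $a_t'=(1+\varepsilon)a_t\le cA\mathbf 1$. Since $A/\sigma\to\infty$, subadditivity gives, for large $T$,

$$a_T'\le(1+\varepsilon)a_T+\frac{4\sigma}{c}\sum_{j<L}\Psi^j\mathbf 1\le b.$$

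We may thus take $P_t(s)=Z(s,a_t'(s))$. The preceding estimates give

$$\operatorname{vr}(W_t(s))>a_t'(s)-\sigma_t=(\Psi a_{t-1}')(s),$$

which is (2). Encode $s$ by the center of $Z(s)$ and decode $Z(s)$ as $s$. Theorem 2 gives $B_T\le B$. Letting $T\to\infty$ and then $\varepsilon\to0$, and using Corollary 1(i), proves that $B_T/\|a_T\|_d\to1$.

*Unbounded horizons.* If $\gamma\ge1$, then $B_T\to\infty$, so no bounded set suffices. If $\gamma<1$, Proposition 2 supplies the realization. □

### A.9 Three-shear realization

*Proof of Proposition 2.* Fix $0<z<1/\lambda$, and take $u_z$ from Lemma 3. Put

$$\beta=(\mu^d/z)^{1/(d-1)},\qquad L_t=\sigma\sum_{j<t}\beta^j.$$

Choose disjoint closed intervals $I_s$ of half-length $2\sigma u_z(s)$, and set $P_t(s)=I_s\times[-L_t,L_t]^{d-1}$. Encode $s$ by the common center of these boxes, and decode $P_T(s)$ as $s$.

Fix $r$. Its module begins with $\operatorname{diag}(z,\beta,\dots,\beta)$, which has determinant $\mu^d$. The scaled intervals $zI_p$ with $r(p)=s$ have total half-length at most

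$$2\sigma z(\Phi u_z)(s)=2\sigma u_z(s)-2\sigma.$$

They therefore have pairwise disjoint translates $zI_p+c_p$ whose $\sigma$-neighborhoods lie in $I_s$. Since the $I_s$ are disjoint, all $N$ translates are disjoint.

Choose heights $H_p$ separated by more than $2L_T$. Apply in order

$$x_2\leftarrow x_2+\phi_1(x_1),\qquad x_1\leftarrow x_1+\phi_2(x_2),\qquad x_2\leftarrow x_2-\phi_3(x_1),$$

where $\phi_1=H_p$ on $zI_p$, $\phi_2=c_p$ on $[H_p-L_T,H_p+L_T]$, and $\phi_3=H_p$ on $zI_p+c_p$. Each profile is prescribed to be constant on each of $N$ disjoint intervals. Linear interpolation across the gaps uses $2(N-1)$ ReLU units per profile.

For $t\le T$, these shears translate the scaled box $P_{t-1}(p)$ by $c_p$ in its first coordinate. Since $\beta L_{t-1}+\sigma=L_t$, inclusion (3) holds, and the realization is correct through $T$. The boxes $P_T(s)$ have total volume

$$4\sigma\|u_z\|_1(2L_T)^{d-1}.$$

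If $\gamma<1$, choose $z\in(\mu^d,1/\lambda)$. Then $\beta<1$, and replacing $L_T$ by $\sigma/(1-\beta)$ gives one bounded realization for all horizons.

If $\gamma\ge1$, choose $z\lambda=T/(T+1)$. Then $\|u_z\|_1=O(T^k)$, and $\beta^j\le e\,\gamma^{dj/(d-1)}$ for $j\le T$. The total volume is $O(\sigma^dT^{k+d-1})$ when $\gamma=1$ and $O(\sigma^dT^k\gamma^{dT})$ when $\gamma>1$. Comparison with the estimates for $a_T$ in Appendix A.8 finishes the proof. □

**Remark 1** (Rank-deficient disturbances)**.** Suppose that disturbances always have zero second coordinate. Use the boxes $I_s\times\{0\}\times[-2\sigma,2\sigma]^{d-2}$ and the linear map $\operatorname{diag}(z,\beta',1/2,\dots,1/2)$, with $\beta'$ chosen to give determinant $\mu^d$. The same three shears return the second coordinate to zero after every update. This realization is bounded and correct at every horizon, for every $\mu$.

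### A.10 Strong converse for random disturbances

*Proof of Proposition 3.* Build a forest backward in time, with one root labeled $(s,T)$ for each $s\in S$. At a node labeled $(s,t)$ with $t\ge2$, choose $r$ such that

$$(\Phi^{t-1}\mathbf 1)(s)=\sum_{p\in r^{-1}(s)}(\Phi^{t-2}\mathbf 1)(p).$$

Give this node one child labeled $(p,t-1)$ for each $p\in r^{-1}(s)$. The forest has $\|\Phi^{T-1}\mathbf 1\|_1$ leaves, all at time $1$. Prepending one transition to the path from a leaf to its root gives a trace of length $T$.

Condition on $\xi_2,\dots,\xi_T$. Assign to the root $(s,T)$ the Borel set $\delta^{-1}(s)\cap[-B,B]^d$. If a node at time $t$ has set $E$ and chosen map $r$, assign to its child with state $p$ the set

$$\delta^{-1}(p)\cap F_r^{-1}(E-\xi_t).$$

Siblings have distinct states, so their sets are disjoint. Definition 1 and inner regularity give $|F_r^{-1}(E-\xi_t)|\le\mu^{-d}|E|$. Consequently the volumes of the leaf sets sum to at most $\mu^{-d(T-1)}(2B)^d$.

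Success along the trace of a leaf requires $f_1$ to lie in the set of that leaf. By independence, this event has conditional probability at most $\kappa$ times the volume of the set. Summing over leaves and taking expectations gives

$$q\,\|\Phi^{T-1}\mathbf 1\|_1\le\kappa\,\mu^{-d(T-1)}(2B)^d.$$

Lemma 4 gives the asymptotic form. □
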